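# The cost of completing a Bayesian knowledge base

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian knowledge base (BKB) is built one rule at a time, in the expectation that the missing rules can be supplied later. Santos, Santos and Shimony asked when this is possible. We give a necessary and sufficient condition, and then ask how many rules it takes. A completable BKB on $n$ binary variables never needs more than $2^{n+1}$ new rules. For every fixed $\ell\ge 2$, we construct stable, completable BKBs with $O(n)$ rules, each with at most $\ell$ antecedents, that need $2^{n-O(n/\ell)}$. The same cost arises when only the "otherwise" case of one variable is missing. For binary BKBs with a single unfinished variable we prove matching upper bounds. Up to constant factors, their worst-case cost is $2^{n-\Theta(n/\ell)}$, and it is $2^{n-\Theta(n/\log(M/n))}$ for $M\ge 8n$ rules of arbitrary length.

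*Keywords:* Bayesian knowledge bases; Knowledge acquisition; Completeness; Cyclic knowledge; Switching lemma

## 1. Introduction

An expert rarely describes every situation that can arise. Bayesian knowledge bases (BKBs) [15] accommodate this by storing separate "if-then" rules with probabilities attached. Situations may be left uncovered, and the rules may be cyclic at the level of random variables. In return, any two rules with the same conclusion must have mutually exclusive conditions.

Santos, Santos and Shimony [16] studied how a BKB keeps its meaning as it grows. They showed that rule weights are conditional probabilities in a stable BKB that is complete, both in its assignments and in its probability mass. They also asked when a partial BKB can be extended so that every assignment has an inference, and proved that weak stability is necessary.

For a knowledge engineer, the existence of such an extension is only half of the matter. *If a BKB can be completed, how many rules remain to be written?*

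Consider the smallest instance. The expert has given the rule
$$X_0=0\wedge X_1=0\Rightarrow Z=1$$
and wants to say what happens otherwise. In a Bayesian network, two further contexts suffice: $X_0=1$, and $X_0=0\wedge X_1=1$. This split makes $X_0$ a parent of $Z$ in every inference, and the symmetric split does the same for $X_1$. In a cyclic BKB, neither need be safe. The new rules must then identify which of the two variables is available before $Z$.

We show that this can take almost as many rules as the full joint table. The blow-up is already exponential for a stable BKB with two antecedents per rule. When the variables are binary and only one is unfinished, we determine the saving over the full table up to a constant factor in its exponent. Along the way, we characterize completability and find that stability does not guarantee it.

We know of no earlier bound on the size of completions. The default distribution of Rosen et al. [14] allocates the missing probability mass, but does not express it by additional rules. Context-dependent structure also occurs in multinets [6] and contingent Bayesian networks [10]. Our criterion for completability follows an idea familiar from deadlock-free control [1], cyclic circuits [9] and dynamical causal structures [2]: repeatedly evaluate something whose inputs are already known.

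The closest quantitative work concerns Boolean formulas. Miltersen et al. [11] showed that converting an $M$-clause CNF to DNF costs $2^{n-\Theta(n/\log(M/n))}$ terms in the worst case, over a broad range of $M$. Impagliazzo et al. [8] obtained comparable partitions into disjoint subcubes. We borrow the tools of that literature: parities split into blocks, Håstad's switching lemma [7] in Razborov's encoding form [13,3], and Schuler's width reduction [17,5]. Its results do not apply directly. Our lower bound complements a single two-literal condition, so its entire cost comes from acyclicity. In our upper bound, the variables that a new rule may mention depend on the assignment being covered.

Section 2 recalls the BKB representation. Section 3 presents the criterion, the lower bounds and the upper bounds, in that order.

## 2. Bayesian knowledge bases

We use the model of [16], phrased in terms of complete assignments. Let $V$ be a set of $n$ random variables with finitely many values each. A *literal* is an equation $v=a$. A *cube* is a set of literals on distinct variables, and an *assignment* is a cube that mentions every variable. Two cubes *conflict* if they give some variable different values. We identify a cube with the set of assignments extending it.

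**Definition 2.1.** A *rule* $R$ consists of a cube $\mathrm{ant}(R)$, a literal $\mathrm{con}(R)$ on a variable not mentioned in $\mathrm{ant}(R)$, and a weight $P(R)\in[0,1]$. The variable of $\mathrm{con}(R)$ is the *head* of $R$. The *length* of $R$ is $|\mathrm{ant}(R)|$.

**Definition 2.2.** A *BKB* is a finite set of rules such that

- (M) distinct rules with the same consequent have conflicting antecedents, and
- (W) rules with the same head, distinct consequents and pairwise non-conflicting antecedents have total weight at most 1.

**Notation.** A rule *mentions* a set $U$ of variables if its antecedent contains a variable of $U$. It *applies* at an assignment $x$ if $\mathrm{ant}(R)\subseteq x$. It is *used* by $x$ if, in addition, $\mathrm{con}(R)\in x$.

By (M), an assignment uses at most one rule per variable. For binary variables and rules of length at most $\ell$, (M) also limits each variable to $2^{\ell+1}$ rules, since each antecedent covers at least a $2^{-\ell}$ fraction of the assignments.

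**Definition 2.3.** The *graph of* $x$ has an arc $u\to v$ whenever $x$ uses a rule with head $v$ that mentions $u$. The assignment $x$ *has an inference* if it uses a rule for every variable and its graph is acyclic. The probability of this inference is the product of the weights of the rules used.

**Definition 2.4.** A variable is *finished* if every assignment uses a rule for it. A BKB is *assignment complete* if every assignment has an inference. A *completion* of $B$ is an assignment complete BKB $B'\supseteq B$ over the same variables and values. If one exists, $B$ is *completable*, and its *cost* is the least possible value of $|B'\setminus B|$.

If $v$ is finished, then for every assignment $x$ and value $a$, exactly one rule with consequent $v=a$ applies at $x$.

**Definition 2.5.** A *chain* is a sequence of rules $R_1,\dots,R_k$ with $\mathrm{con}(R_i)\in\mathrm{ant}(R_{i+1})$ for $i<k$. A BKB is *stable* if it has no chain in which $R_1$ mentions the head of $R_k$.

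## 3. Completion

### 3.1. Deadlocks

All our completions are built with one operation.

**Definition 3.1.** A cube $\sigma$ *settles* $v$ if the antecedent of every rule with head $v$ is either contained in $\sigma$ or conflicts with $\sigma$.

Let $\Sigma$ be a family of pairwise conflicting cubes that settle $v$ and do not mention $v$. To *fill* $v$ on $\Sigma$, do the following for each $\sigma\in\Sigma$. Take the rules with head $v$ whose antecedents are contained in $\sigma$. For each value $a$ that none of them concludes, add the rule $\sigma\Rightarrow v=a$. Divide the weight left over from 1 equally among the added rules.

**Lemma 3.1.** *Filling produces a BKB. In it, every assignment extending some $\sigma\in\Sigma$ uses a rule for $v$ whose antecedent is contained in $\sigma$.*

**Proof.** The old rules taken for $\sigma$ have distinct consequents by (M) and total weight at most 1 by (W). Together with the rules added for $\sigma$, they conclude each value exactly once and still have total weight at most 1. The antecedent of every other rule with head $v$ conflicts with $\sigma$. Both assertions follow. $\square$

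**Definition 3.2.** A variable $v$ *waits for* $U\subseteq V$ at $x$ if some rule with head $v$ mentions $U$ and has all its antecedent literals outside $U$ true in $x$. The pair $(U,x)$ is a *deadlock* if $U\ne\emptyset$ and every $v\in U$ waits for $U$ at $x$.

Waiting depends only on the values of $x$ outside $U$.

**Theorem 3.2.** *A BKB is completable if and only if it has no deadlock. A completable BKB on $n$ binary variables has cost less than $2^{n+1}$.*

**Proof.** ($\Rightarrow$) Suppose that $B$ has a completion $B'$ and a deadlock $(U,x)$. For each $v\in U$, choose a rule $R_v$ witnessing that $v$ waits. Let $x'$ agree with $x$ outside $U$ and contain $\mathrm{con}(R_v)$ for each $v\in U$.

Let $v$ be the first variable of $U$ in a topological order of the graph of $x'$ in $B'$, and let $S$ be the rule used for $v$. Then $S$ does not mention $U$, so $S\neq R_v$ and $\mathrm{ant}(S)\subseteq x$. Thus $S$ and $R_v$ have the same consequent and non-conflicting antecedents. This contradicts (M).

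($\Leftarrow$) We grow a decision tree whose nodes are cubes, starting from the empty cube. Suppose a node $\sigma$ leaves a nonempty set $U$ of variables unassigned. Since there is no deadlock, some $v\in U$ does not wait for $U$ at the extensions of $\sigma$. Then $\sigma$ settles $v$. Label the node with $v$ and branch on the value of $v$.

Nodes with the same label conflict, so we may fill each variable on the nodes that it labels. By Lemma 3.1, every assignment now uses a rule for every variable, and that rule mentions only variables earlier on the assignment's branch. Hence we have a completion. In the binary case there are $2^n-1$ labeled nodes, each contributing at most two rules. $\square$

For example, the two rules $A=0\Rightarrow C=0$ and $C=1\Rightarrow A=1$ form a stable BKB with a deadlock on $\{A,C\}$. The necessary condition in [16, Theorem 3.20] is therefore not sufficient. A variant of the reduction in [16, Theorem 3.21] gives more.

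**Corollary 3.3.** *Deciding completability is co-NP complete, even for stable BKBs.*

**Proof.** A deadlock certifies that there is no completion. For hardness, take a 3-CNF with $k\ge2$ clauses, indexed modulo $k$, and introduce binary variables $G_0,\dots,G_{k-1}$. For each assignment $\alpha$ to the variables of clause $i$ that satisfies it, add
$$\alpha\wedge G_{i-1}=0\Rightarrow G_i=1$$
with weight $1/2$. No consequent occurs in an antecedent, so this BKB is stable.

A deadlock contains no variable of the formula, since those variables have no rules. If it contains $G_i$, it must therefore contain $G_{i-1}$. Thus $(U,x)$ is a deadlock exactly when $U=\{G_0,\dots,G_{k-1}\}$ and $x$ satisfies the formula. $\square$

From now on, all variables are binary. The *variable graph* of $B$ has an arc $u\to v$ whenever some rule with head $v$ mentions $u$. Without cycles in this graph, completion is local.

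**Proposition 3.4.** *Let all rules of $B$ have length at most $\ell$. If the variable graph is acyclic, then $B$ is completable at cost at most $c_\ell n$, where $c_\ell$ depends only on $\ell$. For $\ell=1$, every completable BKB has an acyclic variable graph.*

**Proof.** The rules with head $v$ together mention at most $\ell2^{\ell+1}$ variables. Fill $v$ on all assignments to these variables. This finishes $v$ without adding arcs. When $\ell=1$, the variables on any cycle form a deadlock. $\square$

### 3.2. Lower bounds

Fix $\ell\ge2$ and $n\ge22$, and put
$$r=\left\lceil\frac{n-5}{\ell+3}\right\rceil,\qquad m=n-5-4r.$$
Then $1\le m\le r(\ell-1)$ and $m\ge n-4n/(\ell+3)-9$. Our $n$ variables are

- a variable $Z$;
- $m$ *selectors*, split into blocks $Y_1,\dots,Y_r$ of at most $\ell-1$ variables each;
- *wires* $W^e_{i,j}$, for $e,j\in\{0,1\}$ and $0\le i\le r$.

Write $X_e$ for $W^e_{r,e}$, and $\pi(\alpha)$ for the sum modulo 2 of the values in a cube $\alpha$. The BKB $K$ consists of the following rules, for all $e,j\in\{0,1\}$, all $1\le i\le r$ and all assignments $\alpha$ to $Y_i$:

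$$X_0=0\wedge X_1=0\ \Rightarrow\ Z=1, \tag{1}$$
$$X_{1-e}=1\wedge Z=0\ \Rightarrow\ W^e_{0,0}=1, \tag{2}$$
$$\alpha\wedge W^e_{i-1,\,j\oplus\pi(\alpha)}=0\ \Rightarrow\ W^e_{i,j}=1. \tag{3}$$

We enlarge $K$ to a BKB $K^+$ in three steps.

1. Allow either value for $Z$ in (2), and for the antecedent wire in (3).
2. Add $X_{1-e}=0\Rightarrow W^e_{0,0}=1$. Also add $\text{true}\Rightarrow v=1$ whenever $v$ is a selector or a wire $W^e_{0,1}$.
3. For every rule, add the rule with the same antecedent that concludes the value 0.

All weights are $1/2$. Both sets satisfy (M) and (W), and all rules have length at most $\ell$. In $K^+$, every variable except $Z$ is finished.

Once the selectors have values $y$, (3) designates one *predecessor* for each wire with $i\ge1$. Following predecessors from $X_e$ leads to $W^e_{0,0}$ if $\pi(y)=e$, and to $W^e_{0,1}$ otherwise. Intuitively, the parity decides which of $X_0$ and $X_1$ may depend on $Z$.

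**Lemma 3.5.** *$K$ is stable. Both $K$ and $K^+$ are completable.*

**Proof.** The only consequents of $K$ that occur in antecedents are the literals $X_{1-e}=1$ in (2). A chain of more than one rule therefore consists of a rule (3) for $X_{1-e}$, followed by the rule (2) for $W^e_{0,0}$. The first of these mentions no wire with superscript $e$. Hence $K$ is stable.

Since $K\subseteq K^+$, it remains to exclude a deadlock $(U,x)$ in $K^+$. The selectors and the wires $W^f_{0,1}$ never wait, so they lie outside $U$. Consequently, a wire with $i\geq1$ can lie in $U$ only if its predecessor does. Let $e$ be the parity of the selectors in $x$. Then $X_{1-e}\notin U$.

*Case 1.* $X_{1-e}=1$ in $x$. The antecedent of (1) fails outside $U$, so $Z\notin U$. Hence $W^e_{0,0}\notin U$.

*Case 2.* $X_{1-e}=0$ in $x$. Every rule for $W^e_{0,0}$ that mentions $Z$ fails outside $U$. Again $W^e_{0,0}\notin U$.

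In both cases we obtain, in turn, $X_e\notin U$, $Z\notin U$ and $W^{1-e}_{0,0}\notin U$. All wires with $i=0$ now lie outside $U$, and hence all wires do. So $U$ is empty, a contradiction. $\square$

**Theorem 3.6.** *Every completion of $K$, and hence every completion of $K^+$, contains at least*
$$2^m\ \ge\ 2^{\,n-4n/(\ell+3)-9}$$
*rules outside $K^+$. This remains true if completions may introduce new variables or values.*

**Proof.** For an assignment $y$ to the selectors, let $x^y$ extend $y$ by giving $Z$ and all wires the value 1. Give any new variables fixed values that do not depend on $y$.

Consider a wire with $i\ge1$, and its rule (3) with $\alpha\subseteq y$. The only antecedent literal of this rule that fails in $x^y$ is the one on the predecessor. By (M), the rule that $x^y$ uses for the wire must mention the predecessor. The same reasoning with (2) shows that the rule used for $W^e_{0,0}$ mentions $Z$. Therefore $X_{\pi(y)}$ is a descendant of $Z$ in the graph of $x^y$.

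Let $S_y$ be the rule that $x^y$ uses for $Z$. It is not in $K^+$. Its antecedent conflicts with that of (1), so it mentions $X_0$ or $X_1$. By acyclicity, it mentions $X_{1-\pi(y)}$ and not $X_{\pi(y)}$.

Suppose $S_y$ omits a selector, and let $y'$ differ from $y$ only there. Then $S_{y'}=S_y$, and this rule mentions $X_{\pi(y')}$, which we have just excluded. Thus $S_y$ mentions every selector, and the $2^m$ rules $S_y$ are distinct. $\square$

For $\ell=2$, a stable BKB with at most $8n$ rules has cost at least $2^{n/5-9}$. In $K^+$, the obstruction also affects a constant share of the probability mass.

**Theorem 3.7.** *Let $B'\supseteq K^+$ be a BKB over the same variables and values, with $t$ additional rules. The inferences of its assignments have total probability at most $\frac78+\frac t8\,2^{-m}$.*

**Proof.** Let $z$ be an assignment to $V\setminus\{Z\}$. Every variable other than $Z$ uses a rule of $K^+$, of weight $1/2$. By (W), the two extensions of $z$ contribute at most $2^{1-n}$ together. So the assignments $z$ that violate $X_0=X_1=1$ contribute at most $3/4$.

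For a new rule $S$ with head $Z$, let $D(S)$ be the set of $z$ with $X_0=X_1=1$ at which $S$ applies. By (M) and (W),
$$\sum_S P(S)\,|D(S)|\le2^{n-3}.$$
By (M), $\mathrm{ant}(S)$ contains $X_e=1$ for some $e$. Whenever $z\in D(S)$ has selector parity $e$, using $S$ closes a cycle through $X_e$.

If $S$ omits a selector, this happens for half of $D(S)$. Otherwise $|D(S)|\le2^{n-3-m}$. The assignments with $X_0=X_1=1$ therefore contribute at most
$$2^{1-n}\left(\tfrac12\,2^{n-3}+\tfrac t2\,2^{n-3-m}\right)=\tfrac18+\tfrac t8\,2^{-m}.\qquad\square$$

### 3.3. Properties of the last unfinished variable

We now show that $K^+$ is essentially the worst BKB of its kind. In this subsection and the next, $B$ is completable and every variable except possibly $Z$ is finished.

**Notation.** The graph $\Gamma_x$ has an arc $u\to v$ whenever $v\ne Z$ and some rule with head $v$ that applies at $x$ mentions $u$. Let $U(x)$ be the set of variables reachable from $Z$ in $\Gamma_x$, including $Z$.

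**Lemma 3.8.** *For every assignment $x$:*

1. *$\Gamma_x$ is acyclic;*
2. *$Z$ does not wait for $U(x)$ at $x$;*
3. *if $x'$ agrees with $x$ outside $U(x)$, then $U(x')=U(x)$.*

**Proof.** The variables on a cycle of $\Gamma_x$ would form a deadlock, which proves the first assertion. Put $U=U(x)$. Every variable of $U\setminus\{Z\}$ waits for $U$ at $x$, so $Z$ cannot do so too.

For the third assertion, first let $v\notin U$. The two rules for $v$ that apply at $x$ do not mention $U$. They apply at $x'$, and by (M) no others do. No arc of $\Gamma_{x'}$ leaves $U$, so $U(x')\subseteq U$.

Now let $v\in U\setminus\{Z\}$. Some rule $R$ for $v$ applies at $x$ and mentions $U$. Since $v$ is finished, a rule $R'$ with the same consequent applies at $x'$. If $R'$ did not mention $U$, it would apply at $x$ and differ from $R$, contrary to (M). Thus every variable of $U\setminus\{Z\}$ has a parent in $U$ in the acyclic graph $\Gamma_{x'}$. Following such parents must end at $Z$, so $U\subseteq U(x')$. $\square$

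Fix an integer $N\ge1$.

**Definition 3.3.** A cube $\lambda$ is *good* if either

- $|U(x)|>N$ for all $x\supseteq\lambda$, or
- $U(x)$ is the same for all $x\supseteq\lambda$, and $\lambda$ settles $Z$.

A good cube may mention descendants of $Z$, and so may be unusable as an antecedent. The next lemma removes them.

**Lemma 3.9.** *If the assignments can be partitioned into $L$ good cubes, then $B$ has cost at most $2L+2^{n-N}$.*

**Proof.** For each $x$ we define a cube $\sigma(x)\subseteq x$ that avoids $U=U(x)$.

- If $|U|>N$, let $\sigma(x)$ be the restriction of $x$ to $V\setminus U$.
- If $|U|\le N$, obtain $x^\circ$ from $x$ by setting the variables of $U$ to 0. Let $\lambda$ be the cube of the partition that covers $x^\circ$, and let $\sigma(x)$ be its restriction to $V\setminus U$.

In the second case $U(x^\circ)=U$ by Lemma 3.8. Hence $\lambda$ settles $Z$, and all its extensions have this same set $U$.

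**Claim.** *Every $x'\supseteq\sigma(x)$ satisfies $U(x')=U$ and $\sigma(x')=\sigma(x)$.*

**Proof of Claim.** The first case is immediate from Lemma 3.8. In the second, obtain $x''$ from $x'$ by setting the variables of $U$ to 0. Then $x''\supseteq\lambda$, so $U(x'')=U$. Lemma 3.8, applied to $x''$, gives $U(x')=U$. Hence $(x')^\circ=x''$ and $\sigma(x')=\sigma(x)$. This proves the claim.

The distinct cubes $\sigma(x)$ therefore partition the assignments. Each cube of the first kind covers at least $2^{N+1}$ assignments, so there are at most $2^{n-N-1}$ of them. Each cube of the second kind is determined by $\lambda$, so there are at most $L$.

Next we check that $\sigma(x)$ settles $Z$. Let $R$ have head $Z$. If $R$ does not mention $U$, then by construction its antecedent is contained in $\sigma(x)$ or conflicts with it. If $R$ mentions $U$ and does not conflict with $\sigma(x)$, then $R$ applies at some $x'\supseteq\sigma(x)$. But then $Z$ waits for $U=U(x')$ at $x'$, contrary to Lemma 3.8.

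Fill $Z$ on the cubes $\sigma(x)$, adding at most two rules per cube. In the graph of any assignment $x$, all arcs into $Z$ now come from outside $U(x)$, and all other arcs belong to $\Gamma_x$. This graph is acyclic, so we have a completion. $\square$

### 3.4. Upper bounds

It remains to find a small partition into good cubes. To cover rules of arbitrary length as well, we work in a slightly more general setting.

**Definition 3.4.** An *$\ell$-region* is specified by a cube $\gamma$ and a set $F$ of *forbidden* cubes with at most $\ell$ literals each. It consists of the assignments that extend $\gamma$ and extend no member of $F$. A rule is *short* if it mentions at most $\ell$ variables not assigned by $\gamma$. We require every rule that applies somewhere in the region to be short.

The following algorithm explores an unknown assignment $x\supseteq\gamma$ by querying its variables. Its *tests* are the forbidden cubes and the antecedents of the short rules. They are listed in a fixed order, with the forbidden cubes first. A forbidden cube is always *open*. The test of a rule is open if the rule is unconfirmed and either its head is $Z$, or it mentions the current set $U$ and its head lies outside $U$.

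**Algorithm 3.1**

```
Input:  a cube ρ of known values, with γ ⊆ ρ ⊆ x
Output: "reject", or a set U

U := {Z}; mark every rule unconfirmed
While |U| ≤ N and some open test does not conflict
      with the known values do begin
    Take the first such test and query its unknown variables
    If the test is true in x then
        If it is a forbidden cube then return "reject"
        Else confirm its rule and add the head to U
end
return U
```

Each round refutes a test, confirms a rule or rejects, so the algorithm terminates.

**Lemma 3.10.** *Let $q=1/(5\ell+1)$. An $\ell$-region whose cube $\gamma$ leaves $n'$ variables unassigned can be partitioned into at most $2^{N+4}(2-q)^{n'}$ good cubes.*

**Proof.** For a subset $T$ of these $n'$ variables, form a decision tree as follows. First query the unassigned variables outside $T$. Then run Algorithm 3.1.

The forbidden cubes are tested first, so the leaves that do not reject partition the region. These leaves are good. Indeed, $U\subseteq U(x)$ throughout the run, which covers the case $|U|>N$. If the run ends with $|U|\le N$, then every open test is refuted. Rules that are not short apply nowhere on the leaf, and so conflict with it. Hence $U=U(x)$ and the leaf settles $Z$.

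Now put each of the $n'$ variables in $T$ independently with probability $q$. For a cube $\rho\supseteq\gamma$ that assigns $h$ of them, let
$$\nu(\rho)=q^{n'-h}(1-q)^h.$$
Then $\sum_\rho\nu(\rho)=(2-q)^{n'}$. The expected number of leaves is the sum of $\nu(\rho)$ over all pairs consisting of a cube $\rho$ and a run from $\rho$.

We encode such a pair by a cube $\tau$ and a record.

- The cube $\tau$ extends $\rho$. It gives each queried variable the value demanded by the test in which that variable was queried.
- The record lists, for each round, the positions queried and the actual answers. Positions are counted among the at most $\ell$ variables of the test that are not assigned by $\gamma$.

This encoding is injective. To decode it, replay the rounds, replacing the values in $\tau$ by the recorded answers after each round. At the start of a round, the working cube contains all the values known to the algorithm, and it satisfies the test that the algorithm chose. All earlier open tests conflict with the known values. The chosen test is therefore the first open test that does not conflict with the working cube. The record identifies its queried variables and their answers, which determine the next set $U$ and the confirmed rules. At the end, deleting all queried variables recovers $\rho$.

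Put $\theta=q/(1-q)=1/(5\ell)$. If the run makes $s$ queries, then $\nu(\rho)=\theta^s\nu(\tau)$. Give its record the weight $\theta^s$. The possible entries for a round with at least one query have total weight
$$(1+2\theta)^\ell-1\le e^{2/5}-1<\tfrac12.$$
So all finite sequences of such entries have total weight at most 2.

In a round without queries, the chosen test is already true. A rejecting run has at most one such round. Any other run has at most $N+2$: at most $N$ confirmations enlarge $U$, and by (M) at most two concern $Z$. A record with $f$ such rounds consists of $f+1$ sequences of the previous kind. Hence all records together have weight at most
$$\sum_{f=0}^{N+2}2^{f+1}<2^{N+4}.$$

The expected number of leaves is thus at most $2^{N+4}\sum_\tau\nu(\tau)=2^{N+4}(2-q)^{n'}$. Some choice of $T$ meets this bound. $\square$

For $\ell\ge2$ we have $q\ge2/(11\ell)$, and therefore
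$$(2-q)^n\le2^ne^{-n/(11\ell)}\le2^{\,n-n/(8\ell)}.\tag{4}$$

Combining these lemmas with Theorem 3.6 gives our main results.

**Theorem 3.11.** *Let $\ell\ge2$ and $n\ge22$. Consider the completable BKBs on $n$ binary variables that have at most one unfinished variable and rules of length at most $\ell$. Their largest cost lies between*
$$2^{\,n-4n/\ell-9}\qquad\text{and}\qquad2^{\,n-n/(16\ell)+7}.$$

**Proof.** The lower bound is witnessed by $K^+$. For the upper bound, apply Lemma 3.10 with $\gamma$ and $F$ empty and $N=\lceil n/(16\ell)\rceil$. By (4), we may take $L\le2^{\,n-n/(16\ell)+5}$ in Lemma 3.9. $\square$

**Theorem 3.12.** *Let $n\ge22$, $M\ge8n$ and $k=\log_2(M/n)$. Consider the completable BKBs on $n$ binary variables that have at most one unfinished variable and at most $M$ rules, of any length. Their largest cost lies between*
$$2^{\,n-4n/k-9}\qquad\text{and}\qquad2^{\,n-n/(224k)+7}.$$

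**Proof.** For the lower bound, take $K^+$ with $\ell=\lfloor k\rfloor-1\ge2$. It has at most $2^{\ell+1}n\le M$ rules, and $\ell+3\ge k$.

For the upper bound, put $\ell=\lceil2\log_2(80M/n)\rceil$. Then $\ell\le7k$ and $2^\ell/\ell\ge2^{\ell/2}\ge80M/n$. We partition the assignments into $\ell$-regions by Schuler's branching [17].

Start with $\gamma$ and $F$ empty, and process the rules in order. Pass over a rule if it is short or its antecedent conflicts with $\gamma$. Otherwise, let $\beta$ consist of its first $\ell$ antecedent literals outside $\gamma$, and branch:

- add $\beta$ to $F$ and move to the next rule; or
- add the literals of $\beta$ to $\gamma$ and reconsider the same rule.

The leaves are $\ell$-regions, possibly empty, and they partition the assignments. A path takes the first branch at most $M$ times. So at most $\binom{M+j}{j}$ leaves take the second branch exactly $j$ times, and each of these has $n'=n-\ell j$.

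Put $z=(2-q)^{-\ell}$. By Lemma 3.10, we may take
$$L\le2^{N+4}(2-q)^n\sum_{j\ge0}\binom{M+j}{j}z^j=2^{N+4}(2-q)^n(1-z)^{-M-1}.$$
Bernoulli's inequality gives $z\le\frac{10}{9}\,2^{-\ell}\le\frac12$, so $1-z\ge2^{-2z}$. Hence
$$(1-z)^{-M-1}\le2^{\,5M2^{-\ell}}\le2^{\,n/(16\ell)}.$$
Choose $N=\lceil n/(32\ell)\rceil$. By (4), $L\le2^{\,n-n/(32\ell)+5}$. Lemma 3.9 now bounds the cost by $2^{\,n-n/(32\ell)+7}$, and $32\ell\le224k$. $\square$

### 3.5. Discussion

The cost arises from the interaction of cyclicity and mutual exclusion. A conjunction is known to fail as soon as either conjunct fails, whichever is evaluated first. This is the behavior of Plotkin's parallel-or [12]. Mutual exclusion instead demands a unique reason in each situation, much as Berry's stable functions do [4]; that use of the word "stable" is unrelated to Definition 2.5. In $K$, choosing the reason requires knowledge of every selector.

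The difficulty lies in writing the rules down. Any one branch of the tree in Theorem 3.2 can be followed in polynomial time. Thus every completable BKB has a completion in which the probability of any given assignment is computable in polynomial time, even if its list of rules is exponentially long.

Our bounds match only for binary variables with a single unfinished variable, and only up to the constants in the exponents. With arbitrarily many unfinished binary variables, we have shown that the worst-case cost lies between $2^{n-4n/\ell-9}$ and $2^{n+1}$. We do not know whether bounded rule length always yields an exponential saving in that case. The third part of Lemma 3.8 depends on the other variables being finished.

## 4. Conclusions

A BKB can be completed exactly when it has no deadlock. Stability guarantees neither that a completion exists nor that an existing one is small: a stable, completable BKB of linear size can need $2^{(1-\varepsilon)n}$ further rules, for any fixed $\varepsilon>0$. For binary variables, the "otherwise" case of the last unfinished variable costs $2^{n-\Theta(n/\ell)}$ rules in the worst case. An acquisition tool that permits cyclic knowledge therefore cannot rely on explicit rules to close the remaining gaps. It needs either to restrict the cycles or to represent the missing cases implicitly.
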